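# Strong Second-Order Necessary Conditions without Nondegeneracy for a Subspace Interior Method with Face Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the subspace trust region method of Branch, Coleman, and Li for bound-constrained minimization and strengthen its convergence theorem. Let the objective be twice continuously differentiable with a compact level set. Given one vector of sufficient negative curvature per iteration, computed on a face of the box, every limit point satisfies the second-order necessary conditions on the whole critical cone. Neither nondegeneracy nor isolation is assumed. The faces are visited in sweeps of $2^\nu$ iterations, where $\nu$ is the number of nearly degenerate variables.

If the Hessian is locally Lipschitz, the curvature vector may be taken from the complete Krylov space of the gradient, for generic step-back parameters and almost every starting point. Convergence to a nondegenerate limit point with nonsingular reduced Hessian is superlinear. With a Hölder continuous Hessian, random step-back parameters, and a starting point outside countably many hyperplanes, such a point is almost surely a local minimizer even if the face computations are omitted.

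**Key words.** interior method, trust region method, negative curvature, critical cone, degeneracy, conjugate gradients, box constraints

**AMS subject classifications.** 65K05, 90C26, 90C30

## 1. Introduction

Branch, Coleman, and Li [1] introduced the subspace trust region interior reflective (STIR) method for the problem

$$\min\{f(x): x\in\mathcal F\},\qquad \mathcal F=\{x\in\mathbb R^n: l\le x\le u\},\tag{1.1}$$

where $l<u$ and bounds may be infinite. It restricts the scaled trust region subproblem of Coleman and Li [2] to two dimensions. The main theorem of [1] shows that the convergence properties of the full-space method survive this restriction.

The second-order part of that theorem has three limitations.

- It concerns some limit point, or an isolated one, rather than all of them.
- It assumes nondegeneracy. Without this assumption STIR can converge, from an open set of starting points, to a point with a feasible critical direction of negative curvature (section 6).
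- It assumes vectors of sufficient negative curvature. The conjugate gradient (CG) implementation in [1] is not guaranteed to produce them.

We address these limitations with a modified method. Its principal new ingredient is a probe along one negative curvature vector of a principal submatrix of the Hessian. The submatrix changes from one iteration to the next. For $f\in C^2$ with a compact level set, and under the curvature requirement of [1] applied to this submatrix, we prove that *every* limit point satisfies the second-order necessary conditions on the *whole critical cone*. The vector need not obey any sign constraints: on a suitable face, every vector of negative curvature is feasible up to sign.

We then remove the curvature requirement in two ways. For a locally Lipschitz Hessian, the complete Krylov space of the gradient suffices for generic step-back parameters and almost every starting point, however singular the limit points are. At nondegenerate limit points with nonsingular reduced Hessian, truncated CG suffices with no probe at all. This holds almost surely if the Hessian is Hölder continuous, the step-back parameters are random, and the starting point avoids countably many hyperplanes.

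These results are asymptotic and assume exact arithmetic. Each iteration has polynomial cost, but a sweep through the faces takes a number of iterations exponential in the number of nearly degenerate variables.

Section 2 recalls STIR, and section 3 discusses related work. Section 4 gives the method and its convergence theorem. Section 5 treats negative curvature vectors, section 6 gives examples, and section 7 concludes. The theorem is proved in the appendix.

## 2. The STIR method

Write $g=\nabla f$ and $H=\nabla^2f$. Norms are Euclidean, and a subscript $k$ denotes evaluation at $x_k$. With index $i$ associate the bound $l_i$ if $g_i(x)\ge0$, and the bound $u_i$ otherwise. Define diagonal matrices $V(x)$ and $\Gamma(x)$ as follows. If the associated bound is finite, $V_{ii}$ is its distance from $x_i$ and $\Gamma_{ii}=|g_i|$. If it is infinite, $V_{ii}=1$ and $\Gamma_{ii}=0$. Put

$$\hat g=V^{1/2}g,\qquad \chi=\|Vg\|,\qquad \hat M=V^{1/2}HV^{1/2}+\Gamma .$$

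The functions $\chi$ and $\|\hat g\|$ are continuous on $\mathcal F$ and vanish exactly at the Kuhn–Tucker points. At interior points put $D=V^{-1/2}$ and $C=V^{-1}\Gamma$. The model used in [1, 2] is

$$\psi_k(s)=g_k^Ts+\tfrac12s^T(H_k+C_k)s=\hat g_k^TD_ks+\tfrac12(D_ks)^T\hat M_kD_ks .$$

STIR computes its step from the subproblem

$$\min\{\psi_k(s):\ \|D_ks\|\le\Delta_k,\ s\in\mathcal S_k\},\qquad \dim\mathcal S_k\le2.\tag{2.1}$$

At a Kuhn–Tucker point $x_*$, let $\mathcal I$ be the set of free indices, $\mathcal A$ the set of active indices, and $\mathcal Z=\{i\in\mathcal A:g_i(x_*)=0\}$. The point is *nondegenerate* if $\mathcal Z=\emptyset$. We call it *regular* if it is nondegenerate and $H_{\mathcal{II}}(x_*)$ is nonsingular. An empty matrix counts as positive definite.

The *critical cone* $\mathcal C(x_*)$ consists of the vectors $d$ supported in $\mathcal I\cup\mathcal Z$ with $d_i\ge0$ where $x_{*i}=l_i$ and $d_i\le0$ where $x_{*i}=u_i$. A local minimizer satisfies the *strong second-order necessary condition*

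$$d^TH(x_*)d\ge0\qquad\text{for all }d\in\mathcal C(x_*).\tag{2.2}$$

The *weak* condition is $H_{\mathcal{II}}(x_*)\succeq0$. The two agree at nondegenerate points.

Theorem 3 of [1] assumes $f\in C^2$, a compact level set, and sufficient model decrease. It states that all limit points are Kuhn–Tucker points. Suppose also that the subspaces are built from vectors with an angle property and with

$$\hat w_k^T\hat M_k\hat w_k/\|\hat w_k\|^2\le\max\{-\epsilon_{nc},\tau_{nc}\lambda_{\min}(\hat M_k)\}\quad\text{whenever }\lambda_{\min}(\hat M_k)<0,\tag{2.3}$$

where $\epsilon_{nc}>0$ and $0<\tau_{nc}<1$. The theorem then adds three statements.

- (a) If all limit points are nondegenerate, one of them satisfies (2.2).
- (b) An isolated nondegenerate limit point satisfies (2.2).
- (c) If exact Newton steps are used when $\hat M_k\succ0$, a regular limit point has $H_{\mathcal{II}}\succ0$ and is the limit of the sequence. The iterations are eventually successful, and $\inf\Delta_k>0$.

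In [1], statement (c) assumes only that $\hat M(x_*)$ is nonsingular, but nondegeneracy is used in the proof and is needed. For $x_1^2+4x_1x_2+x_2^2$ on $[-1,0]^2$, the only Kuhn–Tucker point is $0$, where $\hat M$ is nonsingular and indefinite.

## 3. Earlier approaches to second-order convergence

Two lines of work are relevant.

The first concerns degeneracy. Heinkenschloss, Ulbrich, and Ulbrich [3] and Kanzow and Klug [4] obtain fast local convergence of affine scaling methods at degenerate solutions under strong second-order sufficiency. We do not improve on their local rates. Limit points satisfying the weak condition are obtained in [5, 6], and complexity bounds for approximate scaled conditions of this type appear in [7, 8, 9].

Condition (2.2) is harder to reach. Gould and Toint [10] show that limits of barrier minimizers can violate it. The methods of Nouiehed, Lee, and Razaviyayn [11] and of Cartis, Gould, and Toint [12] do address feasible directions of negative curvature, but their iterations require the global solution of nonconvex inequality-constrained subproblems. Testing (2.2) is NP-hard [13].

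Our method does not evade this hardness. It spreads an enumeration over the iterations, confines it to the nearly degenerate variables, and asks of each iteration only a crude, unconstrained negative curvature vector. Examining principal submatrices is classical in the theory of copositive matrices [14, 15, 16], and Lemma 3 below is a form of a known property of almost copositive matrices.

The second line concerns the source of negative curvature. Newton–CG methods with second-order guarantees usually call a randomly started eigenvalue routine [7, 8, 17]. Dragomir, Jiang, Sun, and Boumal [18] instead start CG at a random vector. They obtain complexity bounds for unconstrained problems whose critical points all have nonsingular Hessians. Zeng, Liu, Ouyang, and Milzarek [19] prove saddle avoidance for a MINRES method under an additional condition at the limit point.

Avoidance from almost every starting point is well known for gradient descent [20]. Our Lemma 8 adapts the generic step size argument of Muşat and Boumal [21]. Random relaxation of Newton's method has been studied for complex polynomials by Sumi [22].

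We know of no earlier interior trust region method that attains (2.2) at all limit points, including degenerate ones, while its only nonconvex subproblems are small trust region problems and unconstrained eigenvalue approximations.

## 4. The STIR method with face sweeps

Fix parameters

$$0<\mu<\eta<1,\quad 0<\gamma_1<1<\gamma_2,\quad 0<\beta<1,\quad 0<\alpha\le1,\quad \kappa,\zeta>0,\quad 0<\Delta_0\le\Lambda,$$

and step-back parameters $\xi_k\in(0,1)$. Let $\varepsilon_k$ be the largest of $\frac12,\frac14,\dots$ not exceeding $\chi_k^\alpha$, with $\varepsilon_k=\frac12$ if $\chi_k=0$. Every step is shortened by the factor

$$\theta_k=1-\varepsilon_k\xi_k\in(\tfrac12,1).$$

Ties in all minimizations below are broken lexicographically.

**The subspace step.** Let $P_k=\operatorname{diag}(h((\hat M_k)_{ii}))$, where either $h\equiv1$ or $h(a)=\max\{|a|,h_0\}$ with $h_0>0$. Apply CG with preconditioner $P_k$, starting from zero, to $\hat M_k\hat w=-\hat g_k$. Stop at the first of the following events.

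- CG *passes* if its iterate $\hat w_k$ has residual $r_k=\hat M_k\hat w_k+\hat g_k$ with $\|r_k\|\le\varepsilon_k\chi_k$.
- CG *fails* if a search direction $d$ has $d^T\hat M_kd\le0$. In this case take a unit vector minimizing the Rayleigh quotient of $\hat M_k$ on $\operatorname{span}\{d,\hat M_kd\}$. Obtain $\hat w_k$ by setting to zero its components $i$ for which $x_{ki}$ is within $\chi_k^{1/2}$ of a bound.

Put $w_k=D_k^{-1}\hat w_k$ and $q_k=-P_k^{-1}V_kg_k$. Let $p_k$ solve (2.1) with $\mathcal S_k=\operatorname{span}\{q_k,w_k\}$, and let $\bar p_k=\operatorname{proj}_{\mathcal F}(x_k+p_k)-x_k$.

Let $m_k$ be the least value of $\psi_k(t)$ over scalar multiples $t$ of $q_k$, $w_k$, or $p_k$ satisfying

$$g_k^Tt\le0,\qquad \|D_kt\|\le\Delta_k,\qquad x_k+t\in\mathcal F .\tag{4.1}$$

If $m_k=0$, put $t_k=0$. Otherwise put $t_k=\bar p_k$ if $g_k^T\bar p_k\le0$ and $\psi_k(\bar p_k)\le\beta m_k$. If that test fails, let $t_k$ be the vector attaining $m_k$.

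The use of projection follows [3], and the threshold $\chi_k^{1/2}$ is the identification device of [23]. The extra vector $\hat M_kd$ plays the role of the boundary gradient step in [18].

**The face sweep.** The iterations are divided into consecutive sweeps. At the first iterate of a sweep, let $J^0$ consist of the indices whose distance from both bounds exceeds $\zeta$. Call $i\notin J^0$ *nearly degenerate* if $|g_i|\le\zeta$. If there are $\nu$ such indices, the sweep lasts $2^\nu$ iterations. During it, $J_k$ runs through all unions of $J^0$ with a set of these indices.

The probe vector $z_k$ is either zero or a unit vector supported in $J_k$. We identify vectors indexed by $J_k$ with their extensions by zero. A point

$$y=x_k\pm\theta_k2^{-j}z_k,\qquad j=0,1,\dots,\lfloor\log_2(k+1)\rfloor,$$

is *acceptable* if $y\in\operatorname{int}\mathcal F$ and

$$f(y)<f(x_k)-\kappa\|y-x_k\|^3-\chi_k^{1/2}.\tag{4.2}$$

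> **The STIR method with face sweeps.** Given $x_0\in\operatorname{int}\mathcal F$, for $k=0,1,\dots$:
>
> 1. Determine $J_k$ and $z_k$. If there are acceptable points, let $x_{k+1}$ be one with least $f$, put $\Delta_{k+1}=\Delta_k$, and end the iteration.
> 2. Compute $t_k$ and put $s_k=\theta_kt_k$.
> 3. Put $\rho_k=1$ if $s_k=0$. Otherwise put
> $$\rho_k=\frac{f(x_k+s_k)-f(x_k)+\frac12s_k^TC_ks_k+\kappa\|s_k\|^3}{\psi_k(s_k)}.$$
> 4. If $\rho_k>\mu$, the step is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
> 5. Put $\Delta_{k+1}=\gamma_1\Delta_k$ if $\rho_k\le\mu$, $\Delta_{k+1}=\Delta_k$ if $\mu<\rho_k<\eta$, and $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\Lambda\}$ if $\rho_k\ge\eta$.

FIG. 1. *The modified method.*

We consider two choices of probe vector. Let $A_k=H_{J_kJ_k}(x_k)$ and $b_k=g_{J_k}(x_k)$.

**(NC)** Whenever $\lambda_{\min}(A_k)<0$, we have $z_k^TH_kz_k\le\max\{-\epsilon_{nc},\tau_{nc}\lambda_{\min}(A_k)\}$.

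**(GK)** The vector $z_k$ minimizes the Rayleigh quotient of $A_k$ on the complete Krylov space $\operatorname{span}\{b_k,A_kb_k,A_k^2b_k,\dots\}$ if this space contains a vector of negative curvature. Otherwise $z_k=0$.

Condition (NC) is (2.3) for the matrix $A_k$, with no angle property. The vector in (GK) is obtained by the Lanczos process started at the gradient, in at most $|J_k|$ steps. It need not satisfy (NC).

**THEOREM 1.** *Let $f$ be twice continuously differentiable on an open set containing $\mathcal F$, and let $\mathcal L=\{x\in\mathcal F:f(x)\le f(x_0)\}$ be compact. Let $\{x_k\}$ be generated by the method in Fig. 1.*

1. *Every limit point is a Kuhn–Tucker point.*

2. *Every limit point satisfies the strong condition (2.2) in each of the following cases.*

   (a) *(NC) holds.*

   (b) *(GK) holds, $H$ is locally Lipschitz, no $\xi_k$ belongs to a certain null set $\Xi\subset(0,1)$, and $x_0$ lies outside a certain null set. The set $\Xi$ depends only on the problem and the fixed parameters. The second null set depends also on $\{\xi_k\}$, which may be constant.*

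3. *For any choice of $\{z_k\}$, if a limit point $x_*$ is regular, then $x_k\to x_*$ Q-superlinearly. All late iterations are successful subspace steps, and $\inf\Delta_k>0$. If $H$ is locally $\alpha$-Hölder continuous, the Q-order is at least $1+\alpha$. In the cases of part 2, $x_*$ is a strict local minimizer.*

4. *Let $z_k=0$ for all $k$, let $H$ be locally $\alpha$-Hölder continuous, and let the $\xi_k$ be independent and uniform on $(0,1)$. There is a countable union of hyperplanes, independent of $\{\xi_k\}$, such that for each $x_0$ outside it the following holds with probability one: any regular limit point is a strict local minimizer.*

The proof is in the appendix. For a quadratic function on a polyhedron, a Kuhn–Tucker point is a local minimizer if and only if the Hessian is nonnegative on the critical cone [24]. This gives the following consequence.

**COROLLARY 2.** *If $f$ is quadratic and the hypotheses of part 2 hold, every limit point is a local minimizer of (1.1).*

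## 5. Computing feasible negative curvature vectors

A negative curvature vector may point out of the box in some components and into it in others. The first lemma shows that on a minimal face this cannot happen; compare [14, 15].

**LEMMA 3.** *Let the Kuhn–Tucker point $x_*$ violate (2.2). There is a set $J$ with $\mathcal I\subset J\subset\mathcal I\cup\mathcal Z$ such that $H_{JJ}(x_*)$ has a negative eigenvalue and every $z$ supported in $J$ with $z^TH(x_*)z<0$ lies in $\mathcal C(x_*)\cup-\mathcal C(x_*)$.*

*Proof.* After changing signs of coordinates, the inequalities defining $\mathcal C(x_*)$ read $d_{\mathcal Z}\ge0$. Among the $d\in\mathcal C(x_*)$ with $d^TH(x_*)d<0$, choose one for which $Z_0=\{i\in\mathcal Z:d_i>0\}$ has the fewest elements. Put $J=\mathcal I\cup Z_0$.

Given $z$ as in the statement, choose its sign so that $d^TH(x_*)z\le0$. Then $d+\tau z$ has negative curvature for all $\tau\ge0$. If $z_i<0$ for some $i\in Z_0$, increase $\tau$ until a component in $Z_0$ first vanishes. The resulting vector contradicts the choice of $d$. Hence $z\in\mathcal C(x_*)$. □

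Let $\lambda_J(x)$ be the least Rayleigh quotient of $H_{JJ}(x)$ on the complete Krylov space of $g_J(x)$, with $\lambda_J(x)=+\infty$ if $g_J(x)=0$.

**LEMMA 4.** *Let $H$ be locally Lipschitz. There is a null set $\mathcal N$ with the following property. If $g_J(x_*)=0$ and $H_{JJ}(x_*)$ has a negative eigenvalue, where $x_*\in\mathcal F$, then $\limsup\lambda_J(x_k)<0$ for every sequence $x_k\to x_*$ that avoids $\mathcal N$.*

*Proof.* Fix such a pair $(x_*,J)$. Let $\lambda_*<0$ be the least eigenvalue of $H_{JJ}(x_*)$, with unit eigenvector $a$. On a small open ball $U$ about $x_*$, let $\Pi(x)$ be the spectral projector of $H_{JJ}(x)$ for the eigenvalues that tend to $\lambda_*$ as $x\to x_*$. We may assume that these eigenvalues are at most $\lambda_*/2$. The contour integral formula shows that $\Pi$ is Lipschitz on $U$.

Put $\phi(x)=a^T\Pi(x)g_J(x)$. For $x$ and $x'=x+\tau a$ in $U$,

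$$\phi(x')-\phi(x)=a^T\Pi(x')[g_J(x')-g_J(x)]+a^T[\Pi(x')-\Pi(x)]g_J(x)=\tau(\lambda_*+o(1)),$$

uniformly as the radius of $U$ tends to zero. For small $U$, therefore, $\phi$ has at most one zero on each line parallel to $a$. Its zero set is null by Fubini's theorem.

Where $\phi(x)\ne0$, the vector $\Pi(x)g_J(x)$ is nonzero. It belongs to the Krylov space because $\Pi(x)$ is a polynomial in $H_{JJ}(x)$. Thus $\lambda_J(x)\le\lambda_*/2$.

For each $J$, countably many of these balls cover all the points $x_*$ in question. Let $\mathcal N$ be the union of the corresponding zero sets. □

Finally we record a standard property of CG.

**LEMMA 5.** *Apply CG from zero to $By=-b$, with $B$ symmetric. Suppose that its first $j$ search directions have positive curvature, and let $r=By_j+b$. If $\Pi$ is the orthogonal projector onto the negative eigenspace of $B$, then $\|\Pi b\|\le\|r\|$.*

*Proof.* We have $r=\pi(B)b$ with $\deg\pi\le j$ and $\pi(0)=1$. The compression $B_j$ of $B$ to the $j$th Krylov space is positive definite, since the search directions form a conjugate basis. The residual is orthogonal to this space, so $\pi(B_j)b=0$. As $b$ is cyclic for $B_j$, the roots of $\pi$ are the $j$ eigenvalues of $B_j$, all positive. Hence $\pi(\lambda)\ge1$ for $\lambda<0$. □

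## 6. Examples

We report no numerical experiments. The following exact examples show why the method must be modified and why the exceptional sets occur.

**Example 1: part 2 fails for the original method.** On $[0,1]^2$ let

$$f(x)=\tfrac12(-x_1^2+6x_1x_2+x_2^2).$$

In the open region $0<2x_1<x_2<1$, both components of $g$ are positive and

$$\hat M=\begin{pmatrix}3x_2-2x_1&3\sqrt{x_1x_2}\\3\sqrt{x_1x_2}&3x_1+2x_2\end{pmatrix},\qquad \det\hat M=6x_2^2-4x_1x_2-6x_1^2>0 .$$

Thus $\hat M\succ0$, and (2.3) imposes nothing. Since $Vg$ is homogeneous of degree two in this region, the Newton step is $-x/2$. It minimizes the model, is strictly feasible, has scaled length below $1$, and has ratio $1$ in the test of [1].

Run the original method with exact Newton steps, $\Delta_0\ge1$, and no reduction of the radius after such steps. It generates $x_k=2^{-k}x_0\to0$ from every point of the region. But $(1,0)^T\in\mathcal C(0)$ has negative curvature. A similar phenomenon for projected gradients is described in [11].

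**Example 2: exceptional starting points.** Let $f(x)=x_1^2-x_2^2$ on $[-1,1]^2$, and start on the first axis. Under (GK), or with no probes, all steps lie along that axis. The iterates converge to the regular saddle point $0$. Thus parts 2(b) and 4 cannot hold for every $x_0$.

**Example 3: exceptional step-back parameters.** This construction is similar to one in [21]. Fix any $\xi_0$ and put $\theta=1-\xi_0/2$. Take $n=1$, no bounds, and $\Delta_0\ge4$. Let $f$ be smooth and coercive, equal to $x^{1+\theta}/(1+\theta)$ near $[1,2]$ and to $-a-x^2$ near $0$.

For every $x_0\in[1,2]$ we have $\theta_0=\theta$ and $t_0=-x_0/\theta$. If $a$ is large, the step is accepted and $x_1=0$. Under (GK), or with no probes, the method remains at this local maximizer. Thus no prescribed sequence $\{\xi_k\}$ serves for all $f$.

## 7. Conclusion

For $C^2$ objectives with a compact level set, one vector of sufficient negative curvature per iteration, taken on a changing face, yields the strong second-order necessary conditions at every limit point. For locally Lipschitz Hessians and generic starting points and step-back parameters, complete Krylov spaces of the gradient supply these vectors.

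Two restrictions remain. The superlinear rate is proved only at regular limit points. The second-order guarantee for truncated CG without probes is also confined to such points, and we do not know whether it extends to singular saddle points.

## Appendix A

The standing hypotheses of Theorem 1 are in force. The letters $c$ and $L$ denote positive constants independent of $k$, which may change from line to line.

Projection onto the box does not increase the modulus of any component of a step. Hence $t_k$ always satisfies (4.1), and $\psi_k(t_k)\le\beta m_k$. Since $\frac12<\theta_k<1$,

$$x_k+s_k\in\operatorname{int}\mathcal F,\qquad \psi_k(s_k)\le\theta_k^2\psi_k(t_k)\le\beta m_k/4.\tag{A.1}$$

As $C_k\succeq0$, a successful step reduces $f$ by at least $\mu\beta|m_k|/4$. Every iteration satisfies $f(x_k)-f(x_{k+1})\ge\kappa\|x_{k+1}-x_k\|^3$. Therefore $x_k\in\mathcal L$ and

$$f(x_k)-f(x_{k+1})\to0,\qquad \|x_{k+1}-x_k\|\to0.\tag{A.2}$$

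The quantities $g_k,V_k,\hat M_k,P_k,P_k^{-1}$ are bounded. In particular $\|s_k\|\le L\Delta_k$, so all trial segments lie in a compact subset of $\mathcal F$. Taylor's theorem gives a nondecreasing function $\omega$, with $\omega(a)\to0$ as $a\to0$, such that

$$|\rho_k-1|\,|\psi_k(s_k)|\le\|s_k\|^2\omega(\|s_k\|).\tag{A.3}$$

Each component of $q_k$ points toward its associated bound and has modulus at most $L(V_k)_{ii}$. Thus $x_k+\tau q_k\in\mathcal F$ for $0\le\tau\le c$. Also $\|D_kq_k\|\le L\|\hat g_k\|$ and $\psi_k(\tau q_k)\le(-c\tau+L\tau^2)\|\hat g_k\|^2$ for $\tau\ge0$. Consequently

$$m_k\le-c\|\hat g_k\|\min\{\Delta_k,\|\hat g_k\|\}.\tag{A.4}$$

The first lemma is the usual trust region argument.

**LEMMA 6.** *Every limit point is a Kuhn–Tucker point.*

*Proof.* Suppose that $x_*$ is a limit point with $\chi(x_*)>0$. Choose a ball $U$ about $x_*$, of radius $2R$, such that $\chi$ and $\|\hat g\|$ are bounded away from zero on $U\cap\mathcal F$. By (4.2) and (A.2), no probe is accepted at a late iterate in $U$.

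By (A.1), (A.3), and (A.4), there is $\bar\Delta\in(0,\Lambda/\gamma_2]$ such that $\rho_k\ge\eta$ at these iterates whenever $\Delta_k\le\bar\Delta$. Decrease $\bar\Delta$ so that $L\bar\Delta\gamma_2/(\gamma_2-1)<R$, where $L$ is the constant in $\|s_k\|\le L\Delta_k$.

Start from a late iterate within $R$ of $x_*$. While the radius is at most $\bar\Delta$, it is multiplied by $\gamma_2$ at each iteration, and the total displacement is less than $R$. We therefore reach an iterate in $U$ with radius above $\bar\Delta$. The first successful step from this point has radius above $\gamma_1\bar\Delta$, so it reduces $f$ by a fixed positive amount. This happens infinitely often, contradicting (A.2). □

**LEMMA 7.** *Let a limit point $x_*$ violate (2.2), and take $J$ from Lemma 3. There is a subsequence along which $x_k\to x_*$ and $J_k=J$. Along any such subsequence, $\liminf z_k^TH_kz_k\ge0$.*

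*Proof.* Sweeps have length at most $2^n$. By (A.2), there is a sequence of complete sweeps whose iterates all tend to $x_*$. At the start of a late sweep in this sequence, $J^0\subset\mathcal I$, and every index in $(\mathcal I\cup\mathcal Z)\setminus J^0$ is nearly degenerate. The sweep therefore visits $J$.

Suppose that $z_k^TH_kz_k\le-2\delta<0$ along a subsequence with $x_k\to x_*$ and $J_k=J$. Choose a ball $U$ about $x_*$ on which any two values of $H$ differ in norm by at most $\delta$. For large $k$ we have $z_k^TH(x)z_k\le-\delta$ on $U$. By Lemma 3, and since both signs are tried, we may assume that $z_k\in\mathcal C(x_*)$.

This vector does not point toward any bound active at $x_*$. Hence there is a fixed $\tau_0=2^{-j}$, with $\kappa\tau_0\le\delta/4$, such that $x_k+\tau z_k\in U\cap\operatorname{int}\mathcal F$ for $0\le\tau\le\tau_0$ and large $k$. The point $y=x_k+\theta_k\tau_0z_k$ is among the trial points for large $k$, and

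$$f(y)-f(x_k)+\kappa\|y-x_k\|^3\le\tau_0\|g_J(x_k)\|-\delta\tau_0^2/16 .$$

Both $g_J(x_k)$ and $\chi_k$ tend to zero. Thus $y$ is eventually acceptable and $f(x_k)-f(x_{k+1})\ge\delta\tau_0^2/32$. This contradicts (A.2). □

The next lemma shows that the iterates generically miss the set $\mathcal N$ of Lemma 4.

**LEMMA 8.** *Assume (GK), and let $H$ be locally Lipschitz. There is a null set $\Xi\subset(0,1)$ such that, for every sequence $\{\xi_k\}$ avoiding $\Xi$ and every null set $\mathcal N$, the set of $x_0$ for which some $x_k$ lies in $\mathcal N$ is null.*

*Proof.* Every update has the form

$$x_{k+1}=x_k+(1-\varepsilon\xi_k)\,t(x_k),$$

where $\varepsilon$ is a power of $\frac12$. Here $t$ is the zero map, a probe map $\pm2^{-j}z(x;J)$, or a subspace step map $t(x;\varepsilon,\Delta)$. Only countably many radii can occur, so there are countably many pairs $(\varepsilon,t)$.

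Each $t$ is a semialgebraic function of $(x,g(x),H(x))$. Indeed, it is defined by a bounded number of arithmetic operations, square roots, comparisons, and lexicographic minimizations over compact semialgebraic sets. The domain of a semialgebraic function has a finite partition into $C^1$ submanifolds on each of which the function is $C^1$ [25, Chap. 7]. Since $x\mapsto(x,g(x),H(x))$ is locally Lipschitz, $\operatorname{int}\mathcal F$ is a countable union of sets on each of which $t$ is Lipschitz. Extend each restriction to a Lipschitz map $\tilde t:\mathbb R^n\to\mathbb R^n$.

By Rademacher's theorem, $\tilde t'(x)$ exists almost everywhere. Where it exists, $\det(I+\theta\tilde t'(x))$ is a polynomial in $\theta$ with value $1$ at $0$. By Fubini's theorem, for almost every $\xi$ the Lipschitz map

$$\Psi(x)=x+(1-\varepsilon\xi)\tilde t(x)$$

has nonzero Jacobian determinant almost everywhere. Let $\Xi$ be the union of the exceptional sets over all pairs $(\varepsilon,\tilde t)$.

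For a Borel null set $E$, the area formula gives $\int_{\Psi^{-1}(E)}|\det\Psi'|=0$. If $\xi\notin\Xi$, it follows that $\Psi^{-1}(E)$ is null. The set in the statement is contained in the union of the preimages of $\mathcal N$ under countably many finite compositions of such maps. □

We now turn to a regular point $x_*$. For $x\in\mathcal F$ near $x_*$, the matrix $V(x)$ agrees with one of finitely many affine diagonal maps $V^\sigma(x)$. The *pattern* $\sigma$ records the bound associated with each index. By nondegeneracy, we need only consider patterns with $V^\sigma_{ii}(x)=|x_i-x_{*i}|$ on $\mathcal F$ for $i\in\mathcal A$. For $i\in\mathcal I$ we have $V_{ii}^\sigma(x_*)>0$.

The map $G^\sigma=V^\sigma g$ is $C^1$ and vanishes at $x_*$. Its Jacobian equals $VH+\Gamma$ at points where $\sigma$ is in force. At $x_*$,

$$(G^\sigma)'(x_*)=\begin{pmatrix}V^\sigma_{\mathcal{II}}H_{\mathcal{II}}&V^\sigma_{\mathcal{II}}H_{\mathcal{IA}}\\0&\operatorname{diag}|g_{\mathcal A}|\end{pmatrix},\tag{A.5}$$

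which is nonsingular. Thus, for $x\in\mathcal F$ near $x_*$,

$$c\|x-x_*\|\le\chi(x)\le L\|x-x_*\|.\tag{A.6}$$

In particular, regular points are isolated among the Kuhn–Tucker points, and there are at most countably many of them. Write $e_k=x_k-x_*$.

**LEMMA 9.** *Let $x_*$ be a regular limit point. Then $x_k\to x_*$ Q-superlinearly and $\inf\Delta_k>0$. For large $k$, no probe is accepted, CG passes, and the step is successful. If $H$ is locally $\alpha$-Hölder continuous, then $\|e_{k+1}\|\le L\|e_k\|^{1+\alpha}$ for large $k$.*

*Proof.* By Lemma 6, $x_*$ is the only limit point in some closed ball about it. The iterates in that ball tend to $x_*$, and by (A.2) their successors eventually lie in the ball as well. Hence $x_k\to x_*$. In the rest of the proof $k$ is large.

By (A.6), $f(x_k)-f(x_*)\le L\chi_k\le\chi_k^{1/2}$. An accepted probe would give $f(x_{k+1})<f(x_*)$, which is impossible. If $x_k=x_*$, then $g_k=0$ and $t_k=0$, and all assertions are immediate. Assume therefore that $\chi_k>0$.

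We have

$$\hat M_k=\begin{pmatrix}(V_k)_{\mathcal{II}}^{1/2}H_{\mathcal{II}}(x_*)(V_k)_{\mathcal{II}}^{1/2}&0\\0&\operatorname{diag}|g_{\mathcal A}(x_*)|\end{pmatrix}+o(1),\tag{A.7}$$

so $\|\hat M_k^{-1}\|\le L$.

*Iterations at which CG fails.* Normalize the direction $d$ and put $y=d-\hat M_kd/\|\hat M_k\|$. Then $\|y\|\le2$, and $d^T\hat M_kd\le0$ gives

$$y^T\hat M_ky\le-\|\hat M_kd\|^2/\|\hat M_k\|\le-c .$$

So the least Rayleigh quotient on $\operatorname{span}\{d,\hat M_kd\}$ is at most $-c$. By (A.6), the components set to zero are exactly those in $\mathcal A$. By (A.7), removing them increases the quadratic form by at most $o(1)$.

Thus $\|\hat w_k\|\le1$, $\hat w_k^T\hat M_k\hat w_k\le-c$, and $x_k+\tau w_k\in\mathcal F$ for $|\tau|\le c$. Choosing the sign of $\tau$ so that $\tau g_k^Tw_k\le0$ yields

$$m_k\le-c\min\{\Delta_k,1\}^2.\tag{A.8}$$

By (A.1) and (A.3), there is $\bar\Delta>0$ such that these iterations have $\rho_k\ge\eta$ whenever $\Delta_k\le\bar\Delta$.

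*Iterations at which CG passes.* Here $\|r_k\|\le\varepsilon_k\chi_k=o(\|\hat g_k\|)$. Hence at least one CG step is taken, and $\|\hat w_k\|\le L\|\hat g_k\|$. The vector $w_k$ minimizes $\psi_k$ on a subspace containing $\mathcal S_k$, on which $\psi_k$ is strictly convex. Comparison with multiples of $q_k$ and the optimality of $w_k$ give

$$\psi_k(w_k)\le-c\|\hat g_k\|^2,\qquad \psi_k(w_k)\le m_k,\qquad g_k^Tw_k=2\psi_k(w_k).\tag{A.9}$$

Suppose that $\|\hat w_k\|\le\Delta_k$, so that $p_k=w_k$. As $w_k\to0$, projection can affect only bounds active at $x_*$. For an active lower bound, row $i$ of the residual equation is

$$g_{ki}\bigl(\hat w_{ki}+(V_k)_{ii}^{1/2}\bigr)=r_{ki}-(V_k)_{ii}^{1/2}(H_kw_k)_i=o(\|\hat g_k\|).$$

Projection changes $\hat w_{ki}$ by at most $|\hat w_{ki}+(V_k)_{ii}^{1/2}|$, and $g_{ki}\ge c$. Upper bounds are symmetric. Therefore $\|D_k(\bar p_k-w_k)\|=o(\|\hat g_k\|)$. By (A.9),

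$$\psi_k(\bar p_k)=(1+o(1))\psi_k(w_k)\le\beta m_k,\qquad g_k^T\bar p_k<0,$$

and so $t_k=\bar p_k$.

If instead $\|\hat w_k\|>\Delta_k$, then $\|D_kt_k\|<\|\hat w_k\|$. In both cases $\|s_k\|\le L\min\{\Delta_k,\|\hat g_k\|\}$. By (A.1), (A.3), and (A.4), $\rho_k\to1$ along the passing iterations.

*The radius and the rate.* The radius is now reduced only when it exceeds $\bar\Delta$, so $\inf\Delta_k>0$. By (A.2) and (A.8), a late iteration at which CG fails cannot be successful. It would leave $x_k$ unchanged, CG would fail again, and the radius would tend to zero. Hence CG eventually always passes. Since $\hat w_k\to0$, eventually $x_k+t_k=\operatorname{proj}_{\mathcal F}(x_k+w_k)$.

Let $\sigma$ be the pattern in force at $x_k$. Multiplying the residual equation by $V_k^{1/2}$ gives

$$(G^\sigma)'(x_k)(e_k+w_k)=(G^\sigma)'(x_k)e_k-G^\sigma(x_k)+V_k^{1/2}r_k .$$

The right side is $o(\|e_k\|)$, and it is $O(\|e_k\|^{1+\alpha})$ in the Hölder case. The Jacobians have bounded inverses by (A.5). Since projection is nonexpansive,

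$$\|e_{k+1}\|\le\varepsilon_k\|e_k\|+\|e_k+w_k\|.$$

As $\varepsilon_k\le L\|e_k\|^\alpha$, both rates follow. □

The last two lemmas are used for part 4. Convergence to a regular saddle point forces the iterates very close to a hyperplane, and random step-back prevents this.

**LEMMA 10.** *Let $H$ be locally $\alpha$-Hölder continuous, and let $x_*$ be a regular point at which $H_{\mathcal{II}}$ has a negative eigenvalue. There are finitely many nonconstant affine functions $\ell_\sigma$, vanishing at $x_*$ and independent of $x_0$ and $\{\xi_k\}$, such that $x_k\to x_*$ implies*

$$\min_\sigma|\ell_\sigma(x_k)|\le L\|e_k\|^{1+\alpha}\qquad\text{for large }k.$$

*Proof.* Define

$$P^\sigma(x)=\operatorname{diag}\bigl(h((G^\sigma)'(x)_{ii})\bigr),\qquad Q^\sigma(x)=P^\sigma(x)^{-1}(G^\sigma)'(x).$$

By (A.5) and Sylvester's law of inertia, $Q^\sigma(x_*)$ has real nonzero eigenvalues, at least one of them negative. Let $\Pi^\sigma(x)$ be the spectral projector of $Q^\sigma(x)$ for the open left half-plane. It is $\alpha$-Hölder continuous near $x_*$, and $\Pi^\sigma(x_*)Q^\sigma(x_*)\ne0$. Let $\ell_\sigma(x)$ be a component of $\Pi^\sigma(x_*)Q^\sigma(x_*)(x-x_*)$ that is not identically zero.

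Suppose that $\sigma$ is in force at $x_k$. The matrices $\hat M_k$ and $(G^\sigma)'(x_k)$ have the same diagonal, so $P^\sigma(x_k)=P_k$. Put

$$B=P_k^{-1/2}\hat M_kP_k^{-1/2},\qquad b=P_k^{-1/2}\hat g_k,\qquad T=P_k^{-1/2}V_k^{1/2}.$$

Then $Q^\sigma(x_k)=TBT^{-1}$ and $P_k^{-1}G^\sigma(x_k)=Tb$. Preconditioned CG is ordinary CG for $By=-b$, and it passes for large $k$ by Lemma 9. With $\Pi$ as in Lemma 5,

$$\|\Pi^\sigma(x_k)P_k^{-1}G^\sigma(x_k)\|=\|T\Pi b\|\le L\|r_k\|\le L\|e_k\|^{1+\alpha}.$$

The vector on the left equals $\Pi^\sigma(x_*)Q^\sigma(x_*)e_k+O(\|e_k\|^{1+\alpha})$. □

**LEMMA 11.** *Let $z_k=0$ for all $k$, and let the $\xi_k$ be independent and uniform on $(0,1)$. If $\ell$ is affine and $\ell(x_0)\ne0$, then almost surely $\ell(x_k)\ne0$ for all $k$, and*

$$|\ell(x_{k+1})|\ge\varepsilon_k|\ell(x_k)|/(k+1)^2\qquad\text{for large }k.$$

*Proof.* Condition on $\xi_0,\dots,\xi_{k-1}$, which determine $x_k$, $t_k$, and $\varepsilon_k$. Suppose that $a=\ell(x_k)\ne0$, and put $b=\ell(x_k+t_k)-a$. Then $\ell(x_{k+1})$ is either $a$ or $a+\theta_kb$.

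If $|b|<|a|/2$, both values exceed $|a|/2$ in modulus. Otherwise $a+\theta_kb$ is an affine function of $\xi_k$ whose slope has modulus at least $\varepsilon_k|a|/2$. In either case, for $0\le\delta\le1$,

$$\Pr\bigl\{|\ell(x_{k+1})|\le\delta\varepsilon_k|a|\ \big|\ \xi_0,\dots,\xi_{k-1}\bigr\}\le4\delta .$$

Taking $\delta=0$ proves the first assertion by induction. Taking $\delta=(k+1)^{-2}$ and applying the Borel–Cantelli lemma proves the second. □

*Proof of Theorem 1.* Part 1 is Lemma 6.

For part 2, suppose that a limit point $x_*$ violates (2.2). Take $J$ and the subsequence from Lemma 7. Then $g_J(x_*)=0$, and $H_{JJ}(x_*)$ has a negative eigenvalue.

In case (a), condition (NC) gives $\limsup z_k^TH_kz_k<0$ along the subsequence. In case (b), take $\mathcal N$ from Lemma 4 and $\Xi$ from Lemma 8. For almost every $x_0$, all iterates avoid $\mathcal N$. Lemma 4 and (GK) then give the same inequality. In both cases this contradicts Lemma 7.

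The convergence statements of part 3 are Lemma 9. If (2.2) holds at a regular point, then $H_{\mathcal{II}}(x_*)$ is positive semidefinite and nonsingular, hence positive definite. Together with nondegeneracy, this is the second-order sufficient condition for a strict local minimizer.

For part 4, exclude the hyperplanes $\{\ell_\sigma=0\}$ of Lemma 10 for all regular points at which $H_{\mathcal{II}}$ has a negative eigenvalue. There are countably many. If $x_0$ lies on none of them, then almost surely the conclusions of Lemma 11 hold for all the functions $\ell_\sigma$ simultaneously.

Fix such an outcome, and suppose that one of these regular points $x_*$ is a limit point. Then $e_k\ne0$ for all $k$, because $\ell_\sigma(x_k)\ne0$. By Lemma 9, $x_k\to x_*$. By (A.6), $\varepsilon_k\ge c\|e_k\|^\alpha$ for large $k$, so Lemma 9 also gives $\|e_{k+1}\|\le L\varepsilon_k\|e_k\|$.

For each $\sigma$, the positive ratios $R_k=|\ell_\sigma(x_k)|/\|e_k\|$ therefore satisfy $R_{k+1}\ge cR_k/(k+1)^2$ for large $k$. There are finitely many patterns, so

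$$\min_\sigma|\ell_\sigma(x_k)|/\|e_k\|\ge\exp(-Lk\log k)\qquad\text{for large }k.$$

On the other hand, Lemma 10 and convergence with order $1+\alpha$ give

$$\min_\sigma|\ell_\sigma(x_k)|/\|e_k\|\le L\|e_k\|^\alpha\le L\exp\bigl(-c(1+\alpha/2)^k\bigr)\qquad\text{for large }k.$$

These bounds are incompatible. Thus $H_{\mathcal{II}}\succ0$ at any regular limit point, which is therefore a strict local minimizer. □

## References

[1] M. A. Branch, T. F. Coleman, and Y. Li, *A subspace, interior, and conjugate gradient method for large-scale bound-constrained minimization problems*, SIAM J. Sci. Comput., 21 (1999), pp. 1–23.

[2] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[3] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Program., 86 (1999), pp. 615–635.

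[4] C. Kanzow and A. Klug, *On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints*, Comput. Optim. Appl., 35 (2006), pp. 177–197.

[5] F. Facchinei and S. Lucidi, *Convergence to second order stationary points in inequality constrained optimization*, Math. Oper. Res., 23 (1998), pp. 746–766.

[6] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, *Second-order negative-curvature methods for box-constrained and general constrained optimization*, Comput. Optim. Appl., 45 (2010), pp. 209–236.

[7] M. O'Neill and S. J. Wright, *A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees*, arXiv:1904.03563.

[8] Y. Xie and S. J. Wright, *Complexity of a projected Newton-CG method for optimization with bounds*, arXiv:2103.15989.

[9] Y. Pei, Y. Lin, M. S. Louzeiro, and D. Zhu, *A second-order algorithm based on affine scaling interior-point methods for nonlinear optimization with bound constraints*, arXiv:2603.05022.

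[10] N. I. M. Gould and Ph. L. Toint, *A note on the convergence of barrier algorithms to second-order necessary points*, Math. Program., 85 (1999), pp. 433–438.

[11] M. Nouiehed, J. D. Lee, and M. Razaviyayn, *Convergence to second-order stationarity for constrained non-convex optimization*, arXiv:1810.02024.

[12] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Second-order optimality and beyond: Characterization and evaluation complexity in convexly constrained nonlinear optimization*, Found. Comput. Math., 18 (2018), pp. 1073–1107.

[13] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., 39 (1987), pp. 117–129.

[14] R. W. Cottle, G. J. Habetler, and C. E. Lemke, *On classes of copositive matrices*, Linear Algebra Appl., 3 (1970), pp. 295–310.

[15] H. Väliaho, *Almost copositive matrices*, Linear Algebra Appl., 116 (1989), pp. 121–134.

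[16] W. Kaplan, *A test for copositive matrices*, Linear Algebra Appl., 313 (2000), pp. 203–206.

[17] F. E. Curtis, D. P. Robinson, C. W. Royer, and S. J. Wright, *Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization*, arXiv:1912.04365.

[18] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal, *A practical randomized trust-region method to escape saddle points in high dimension*, arXiv:2603.15494.

[19] H. Zeng, Y. Liu, W. Ouyang, and A. Milzarek, *A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection*, arXiv:2601.01575.

[20] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

[21] A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804.

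[22] H. Sumi, *Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods*, Comm. Math. Phys., 384 (2021).

[23] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[24] L. Contesse, *Une caractérisation complète des minima locaux en programmation quadratique*, Numer. Math., 34 (1980), pp. 315–332.

[25] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.
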